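\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Value-Monotone FPTAS for Two-Way Number Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A number-partitioning algorithm is value-monotone if increasing the input numbers can decrease neither the largest nor the smallest sum in its output. The classic greedy algorithms have this property, but their approximation ratios are bounded away from $1$. Rounding the input, which is the usual way to approach the optimum, destroys the property. This note shows that partitioning into \emph{two} subsets nevertheless has a deterministic, value-monotone, fully polynomial-time approximation scheme. The same holds with a bound on the cardinality of the two subsets. The running time is a polynomial of high degree. For three or more subsets, a small example rules out value-monotone approximation schemes, whatever their running time.
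\end{abstract}

\section{Introduction}
An instance of \emph{number partitioning} consists of a sequence $\x=(x_1,\ldots,x_n)$ of positive rational numbers and an integer $m\geq 2$. The numbers have to be split into $m$ subsets, so as to minimize the largest sum or to maximize the smallest sum. If the numbers are lengths of jobs and the subsets are machines, then the largest sum is the \emph{makespan}. \citet{graham1969} studied \emph{anomalies} of scheduling algorithms, in which shorter jobs lead to a longer makespan. \citet{segal2021} introduced the following way to say that a partitioning algorithm has no anomalies. Here, $\x\geqq\x'$ means that the two sequences have the same length and $x_i\geq x'_i$ for all $i$.

\begin{definition}
An algorithm for partitioning into $m$ subsets is \emph{value-monotone} if, whenever $\x\geqq\x'$, its largest sum on $\x$ is at least its largest sum on $\x'$, and likewise for its smallest sum.
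\end{definition}

Segal-Halevi proved that two greedy algorithms are value-monotone. \emph{List Scheduling} (LS) adds each number in turn to a subset whose current sum is smallest. \emph{Longest Processing Time} (LPT) does the same after sorting the numbers in descending order. He also showed that MultiFit, which has a better approximation ratio, is not value-monotone.

Does accuracy have to come with anomalies? For $m=2$, the question is purely computational. An exact algorithm is value-monotone, since a single partition optimizes both objectives, but the exact problem is NP-hard. LPT is fast, but its largest sum may be $7/6$ times the optimum \citep{graham1969}. In between are the \emph{fully polynomial-time approximation schemes} (FPTAS), which come within a factor $1\pm\eps$ of the optimum in time polynomial in the input length and $1/\eps$. They go back to \citet{ibarra1975}, and now run in near-linear time \citep{chen2025}. However, they rely on rounding, and rounding creates anomalies.

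\begin{example}[Rounding and its anomalies]
\label{exm:round}
Let $m=2$. Round each number down to a multiple of $10$, and return a partition that is optimal for the rounded numbers.
\begin{itemize}
\item The input $50,29,29,10$ is rounded to $50,20,20,10$. The output is $(50),(29+29+10)$, with sums $50$ and $68$.
\item The larger input $50,30,30,10$ needs no rounding. The output is $(50+10),(30+30)$, with sums $60$ and $60$.
\end{itemize}
So the largest sum drops by $8$. Higher relative precision does not help: the same drop occurs after adding $2M$ to the first number and $M$ to each of the next two, for any positive multiple $M$ of $10$.
\qed
\end{example}

This raises the question of whether \emph{any} FPTAS is value-monotone. The question does not seem to have been considered before. The main result of this note answers it positively.

\begin{theorem}
\label{thm:main}
For $m=2$, there is a deterministic algorithm that takes $\x$ and a rational $\eps\in(0,1)$, runs in time polynomial in the input length and $1/\eps$, and has the following properties.
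\begin{itemize}
\item For every fixed $\eps$, it is value-monotone. Moreover, inserting a new number into the input decreases neither the larger nor the smaller sum.
\item Either its output is optimal, or its two sums differ by at most $\eps\sum_i x_i$. In particular, its larger sum is at most $1+\eps$ times the optimum, and its smaller sum is at least $1-\eps$ times the optimum.
\end{itemize}
\end{theorem}

The algorithm never rounds its input. For a threshold $t$, it looks at the set of all partitions in which the first sum exceeds the second by more than $t$. It tests whether this set can be separated from the origin by small integer weights, and searches for the first $t$ at which the test succeeds. An approximate test is enough for accuracy, but to avoid anomalies the test should be \emph{exactly} monotone under set inclusion. The main work is to construct such a test. It is obtained from a convex piecewise-quadratic program that depends monotonically on the set and can be solved exactly.

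The result extends to cardinality constraints, and in particular to \emph{balanced} two-way partitioning.

\begin{theorem}
\label{thm:card}
For $m=2$, there is a deterministic value-monotone FPTAS, for both objectives, also when each subset may contain at most $c$ numbers, where $c\geq n/2$ is a given integer.
\end{theorem}

A simple example shows why both theorems are restricted to two subsets.

\begin{proposition}
\label{prop:three}
Let $m\geq 3$. No value-monotone algorithm always returns a largest sum below $15/14$ times the optimum. No value-monotone algorithm always returns a smallest sum above $11/12$ times the optimum, on inputs where that optimum is positive.
\end{proposition}

Thus a value-monotone FPTAS exists if and only if $m=2$. The proofs are in \textbf{Section \ref{sec:proofs}}. \textbf{Section \ref{sec:related}} discusses other kinds of monotone approximation and the origins of the tools used here.

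\section{Value-Monotone Approximation}
\label{sec:proofs}
Until Subsection \ref{sub:three}, $m=2$. It is convenient to allow input numbers equal to $0$. The notation $\|\cdot\|$ stands for the $\ell_1$ norm, so $\|\x\|$ is the total of the input. The Euclidean norm is $\|\cdot\|_2$.

A partition is described by a sign vector $\sigma$ with entries $\pm1$. Its \emph{difference} is $|\sigma\cdot\x|$, and its two sums are $(\|\x\|\pm|\sigma\cdot\x|)/2$. The optimal difference is
\[
\Delta(\x):=\min_\sigma|\sigma\cdot\x|.
\]
A function $f$ is \emph{1-Lipschitz} if $|f(\x)-f(\x')|\leq\|\x-\x'\|$ for all $\x,\x'$ of the same length. For example, $\Delta$ is 1-Lipschitz.

\begin{lemma}
\label{lem:lip}
Let $d(\x)$ be the difference of the partition that an algorithm returns on $\x$. The algorithm is value-monotone if and only if $d$ is 1-Lipschitz.
\end{lemma}
\begin{proof}
For $\x\geqq\x'$, the two inequalities $\|\x\|\pm d(\x)\geq\|\x'\|\pm d(\x')$ together say that
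\[
|d(\x)-d(\x')|\leq\|\x\|-\|\x'\|=\|\x-\x'\|.
\]
For arbitrary $\x,\x'$, compare both to their coordinatewise maximum $\x''$, and use $\|\x''-\x\|+\|\x''-\x'\|=\|\x-\x'\|$.
\end{proof}

The lemma shows that a value-monotone scheme has to solve some instances exactly. This explains the role of small integer weights in what follows.

\begin{example}[Forced optimality]
Consider any value-monotone algorithm whose larger sum is at most $1+\eps$ times the optimum. Let $\y$ be a positive integer vector with $\Delta(\y)=0$ and $\|\y\|<1/\eps$. Then $d(\y)\leq\eps\|\y\|<1$, so $d(\y)=0$. Now let $\x$ be any input such that $\sigma\cdot\x$ and $\sigma\cdot\y$ have the same sign ($+$, $-$ or $0$) for every $\sigma$. On the segment from $\y$ to $\x$, the difference of each partition is either identically zero or bounded away from zero. Since $d$ is 1-Lipschitz, $d(\x)=0$. So the algorithm must be exact on $\x$, although it is not given $\y$, and $\x$ need not be close to a multiple of $\y$.
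\qed
\end{example}

\subsection{The Algorithm}
\label{sub:alg}
Fix an integer $k\geq2$. For a nonnegative $\x\in\mathbb{Q}^k$ and $t\geq 0$, define
\[
H(\x,t):=\{\sigma\in\{-1,1\}^k ~|~ \sigma\cdot\x>t\}.
\]
Theorem \ref{thm:main} is derived from the next lemma, which is proved in Subsections \ref{sub:dp}--\ref{sub:test}.

\begin{lemma}
\label{lem:test}
For each $k\geq 2$ there is a family of subsets of $\{-1,1\}^k$, called the \emph{accepted} sets, with the following properties.
\begin{enumerate}
\item[(a)] Every subset of an accepted set is accepted.
\item[(b)] If $t\geq\|\x\|/k$, then $H(\x,t)$ is accepted.
\item[(c)] Given rational $\x$ and $t$, one can decide whether $H(\x,t)$ is accepted, in time polynomial in $k$ and the input length. If it is, one can also find in this time a vector $\y\in\mathbb{Z}^k$, with $\|\y\|$ bounded by a polynomial in $k$, such that $\sigma\cdot\y>0$ for all $\sigma\in H(\x,t)$.
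\end{enumerate}
\end{lemma}

Given this family, define
\begin{align*}
\tau(\x)&:=\min\{t\geq0 ~|~ H(\x,t)\text{ is accepted}\},
\\
D(\x)&:=\max(\tau(\x),\Delta(\x)).
\end{align*}
The set $H(\x,t)$ changes only when $t$ reaches one of the values $\sigma\cdot\x$. Hence the minimum exists, and $\tau(\x)$ is either $0$ or one of these values.

\begin{lemma}
\label{lem:core}
The function $D$ is 1-Lipschitz, and $D(\x)\leq\max(\Delta(\x),\|\x\|/k)$. A sign vector $\sigma$ with $\sigma\cdot\x=D(\x)$ exists, and can be found in polynomial time.
\end{lemma}
\begin{proof}
For any $\x,\x'$ and $t\geq 0$,
\[
H(\x',\,t+\|\x-\x'\|)\subseteq H(\x,t).
\]
By Lemma \ref{lem:test}(a), $\tau(\x')\leq\tau(\x)+\|\x-\x'\|$. So $\tau$ is 1-Lipschitz, and therefore so is $D$. The upper bound on $D$ follows from Lemma \ref{lem:test}(b).

Since $H(\lambda\x,\lambda t)=H(\x,t)$ for $\lambda>0$, we have $D(\lambda\x)=\lambda D(\x)$. So we may assume that $\x$ is integral. Then $\tau(\x)$ is an integer between $0$ and $\|\x\|$, and it can be found by binary search. There are two cases.

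\textbf{Case \#1:} $\tau(\x)>0$. Then $\tau(\x)=\sigma\cdot\x$ for some $\sigma$. Hence $\tau(\x)\geq\Delta(\x)$, and $D(\x)=\tau(\x)$.

\textbf{Case \#2:} $\tau(\x)=0$. Then $D(\x)=\Delta(\x)$, which again equals $\sigma\cdot\x$ for some $\sigma$. Let $\y$ be the vector that Lemma \ref{lem:test}(c) provides for $H(\x,0)$. If $\sigma\cdot\x<0$, then $-\sigma\in H(\x,0)$, so $\sigma\cdot\y<0$. In other words, $\sigma\cdot\y\geq0$ implies $\sigma\cdot\x\geq0$. Every pair $\pm\sigma$ has a member with $\sigma\cdot\y\geq0$, so
\[
\Delta(\x)=\min\{\sigma\cdot\x ~|~ \sigma\cdot\y\geq0\}.
\]
This minimum is found by a dynamic program that stores, for each $i$ and each value of $\sum_{j\leq i}\sigma_jy_j$, the least value of $\sum_{j\leq i}\sigma_jx_j$. It has at most $2\|\y\|+1$ states for each $i$.

In both cases, $D(\x)$ has the form $\sigma\cdot\x$ and is computed in polynomial time. To find $\sigma$ itself, let $\mathbf{u}:=(1,2,4,\ldots,2^{k-1})$ and $\x':=2^{k+1}\x+\mathbf{u}$, and compute $D(\x')$ as well. We know that $D(\x')=\sigma\cdot\x'$ for some $\sigma$. The number $D(\x')$ is within $\|\mathbf{u}\|<2^k$ of $2^{k+1}\sigma\cdot\x$. By the Lipschitz property, it is also within $\|\mathbf{u}\|$ of $2^{k+1}D(\x)$. Hence the integers $\sigma\cdot\x$ and $D(\x)$ are equal, and
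\[
\sigma\cdot\mathbf{u}=D(\x')-2^{k+1}D(\x).
\]
The vector $\sigma$ can be read from the binary digits of $(\sigma\cdot\mathbf{u}+2^k-1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k:=\lceil1/\eps\rceil\geq2$. The algorithm is:
\begin{enumerate}
\item Sort the input so that $x_1\geq x_2\geq\cdots$. If $n<k$, append $k-n$ zeros.
\item Partition $x_1,\ldots,x_k$ with difference $D(x_1,\ldots,x_k)$, using Lemma \ref{lem:core}.
\item Add $x_{k+1},\ldots,x_n$ as in LS.
\end{enumerate}
We may assume that $n\geq k$. The difference after $x_j$ is placed is $d_j$, where $d_k=D(x_1,\ldots,x_k)$ and $d_j=|d_{j-1}-x_j|$ for $j>k$.

\emph{Monotonicity.} Sorting preserves the relation $\x\geqq\x'$, so suppose both sequences are sorted. By Lemma \ref{lem:core}, $|d_k-d'_k|\leq\sum_{i\leq k}(x_i-x'_i)$. For $j>k$, we have $|d_j-d'_j|\leq|d_{j-1}-d'_{j-1}|+(x_j-x'_j)$. Hence $|d_n-d'_n|\leq\|\x\|-\|\x'\|$, which is value-monotonicity. Appending a zero to the input does not change the output sums, so inserting a number has the same effect as increasing a zero.

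\emph{Accuracy.} Suppose that $d_n>\|\x\|/k$. For $j>k$ we have $x_j\leq\|\x\|/k$ and $d_j\leq\max(d_{j-1},x_j)$. So all of $d_k,\ldots,d_n$ exceed $\|\x\|/k$. It follows that $d_j=d_{j-1}-x_j$ for all $j>k$, and, by Lemma \ref{lem:core}, that $d_k=\Delta(x_1,\ldots,x_k)$. Therefore
\[
d_n=\Delta(x_1,\ldots,x_k)-\sum_{j>k}x_j\leq\Delta(\x),
\]
and the output is optimal. Otherwise $d_n\leq\eps\|\x\|$, and both sums lie between $(1-\eps)\|\x\|/2$ and $(1+\eps)\|\x\|/2$. The ratios follow, since in every partition the larger sum is at least $\|\x\|/2$ and the smaller sum is at most $\|\x\|/2$.
\end{proof}

\subsection{A Monotone Dynamic Program}
\label{sub:dp}
The proof of Lemma \ref{lem:test} uses the following parameters, which depend only on $k$:
\[
C:=128k^{11},\qquad N:=40Ck^3,\qquad R:=6k^2N,\qquad b:=1+N^{-3}.
\]
Let $\kappa:=\ln b$, so that $N^{-3}/2\leq\kappa\leq N^{-3}$. For a nonempty $H\subseteq\{-1,1\}^k$ and $\z\in\mathbb{R}^k$, define
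\[
\mu_H(\z):=\min_{\sigma\in H}\sigma\cdot\z,
\qquad
\psi_H(\z):=\log_b\sum_{\sigma\in H}b^{-N^2\sigma\cdot\z}.
\]
The goal is to find a vector whose \emph{margin} $\mu_H$ is positive. The function $\psi_H$ is a smooth substitute for $-N^2\mu_H$. Since $\log_b 2^k\leq2kN^3$,
\begin{align}
\label{eq:margin}
-N^2\mu_H(\z)\leq\psi_H(\z)\leq-N^2\mu_H(\z)+2kN^3.
\end{align}

To bound its derivatives at $\z$, draw $\sigma\in H$ with probability proportional to $b^{-N^2\sigma\cdot\z}$. The second derivative of $\psi_H$ in a direction $\w$ is $\kappa N^4$ times the variance of $\sigma\cdot\w$. The third is $-\kappa^2N^6$ times the third central moment of $\sigma\cdot\w$. Since $|\sigma\cdot\w|\leq\|\w\|$, at every point
\begin{align}
\label{eq:deriv}
0\leq\partial_{\w}^2\psi_H\leq N\|\w\|^2\leq kN\|\w\|_2^2,
\qquad
|\partial_{\w}^3\psi_H|\leq2\|\w\|^3.
\end{align}

Evaluating $\psi_H$ exactly would require counting knapsack solutions. The next lemma replaces it, at integer points, by an approximation that depends only on the set $H$ and is exactly monotone in it. The construction adapts the approximate counting algorithm of \citet{stefankovic2012}.

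\begin{lemma}
\label{lem:dp}
There are functions $g_H:\mathbb{Z}^k\to\mathbb{Z}$, one for each nonempty $H\subseteq\{-1,1\}^k$, such that:
\begin{enumerate}
\item[(a)] if $H'\subseteq H$, then $g_{H'}\leq g_H$;
\item[(b)] $\psi_H(\y)\leq g_H(\y)\leq\psi_H(\y)+k$ for all $\y\in\mathbb{Z}^k$;
\item[(c)] for $H=H(\x,t)$, the value $g_H(\y)$ can be computed in time polynomial in $k$, $\|\y\|$ and the bit-length of $\x$ and $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $p,q\in\mathbb{Z}\cup\{-\infty\}$, let
\[
p\oplus q:=\lceil\log_b(b^p+b^q)\rceil,
\]
where $b^{-\infty}=0$ and $(-\infty)\oplus(-\infty)=-\infty$. This operation is weakly increasing in both arguments, and adding the same integer to both arguments adds it to the result.

Take the complete binary tree whose root branches on $\sigma_k$, whose next level branches on $\sigma_{k-1}$, and so on. Label the leaf $\sigma$ by $-N^2\sigma\cdot\y$ if $\sigma\in H$, and by $-\infty$ otherwise. Label each inner node by the $\oplus$ of the labels of its children. Let $g_H(\y)$ be the label of the root. Part (a) is immediate. Without the ceilings, the root would get $\psi_H(\y)$. Each of the $k$ levels of ceilings adds an error between $0$ and $1$, which gives (b).

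For (c), let $G_i(r)$ be the root label when the same construction is applied to the first $i$ coordinates and to the set $\{\sigma\in\{-1,1\}^i ~|~ \sum_{j\leq i}\sigma_jx_j>r\}$. Thus $g_H(\y)=G_k(t)$. We have $G_0(r)=0$ for $r<0$, $G_0(r)=-\infty$ for $r\geq0$, and
\[
G_i(r)=\big(G_{i-1}(r-x_i)-N^2y_i\big)\oplus\big(G_{i-1}(r+x_i)+N^2y_i\big).
\]
Each $G_i$ is a weakly decreasing step function of $r$. Its finite values are integers of absolute value at most $N^2\|\y\|+2kN^3+k$, so it has polynomially many steps. Each breakpoint is a signed sum of $x_1,\ldots,x_i$, so it has polynomial bit-length. The list of steps of $G_i$ is obtained by merging two shifted copies of the list for $G_{i-1}$, applying $\oplus$, and joining adjacent steps of equal value. Each application of $\oplus$ is done exactly, by comparing rational numbers of polynomial bit-length.
\end{proof}

\subsection{A Smooth Extension}
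\label{sub:ext}
The condition $\min_{\y}g_H(\y)<0$ is monotone in $H$, but deciding it is an integer program in dimension $k$. This subsection extends $g_H$ from $\mathbb{Z}^k$ to $\mathbb{R}^k$ by averaging. Averaging preserves monotonicity in $H$. The average used here has only polynomially many terms, and it nearly preserves second derivatives.

Let $\alpha,\beta$ be independent and uniform in $[0,1)$. For $\z\in\mathbb{R}^k$, define a random integer vector $Y(\z)$ by
\[
Y_i(\z):=\lfloor z_i+\alpha+i\beta\rfloor\qquad(i=1,\ldots,k).
\]
Let $p_{\y}(\z):=\Pr[Y(\z)=\y]$. The \emph{extension} of a function $f$ defined on $\mathbb{Z}^k$ is
\[
\widehat f(\z):=\mathbb{E}[f(Y(\z))]=\sum_{\y}f(\y)\,p_{\y}(\z).
\]
The functions $p_{\y}$ are translates of a quadratic \emph{box spline} \citep{deboor1993}. The facts needed about them are proved directly.

\begin{lemma}
\label{lem:ext}
The extension has the following properties.
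\begin{enumerate}
\item[(a)] Always $\|Y(\z)-\z\|\leq2k^2$. For each $\z$, at most $4k^4$ vectors $\y$ have $p_{\y}(\z)>0$. For rational $\z$, these vectors and their probabilities can be computed in polynomial time.
\item[(b)] If $q$ is a polynomial of degree at most $2$, then $\widehat q-q$ is an affine function.
\item[(c)] Each $p_{\y}$ is continuously differentiable. There are finitely many hyperplanes such that, on each cell that they cut out, $\nabla p_{\y}$ is an affine map whose coefficients are integer multiples of $1/k!$, and $\nabla^2p_{\y}$ has spectral norm at most $8k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $|Y_i(\z)-z_i|\leq i+1$, and $\sum_{i=1}^k(i+1)\leq2k^2$. In the unit square of pairs $(\alpha,\beta)$, the coordinate $Y_i(\z)$ changes only across the lines $z_i+\alpha+i\beta\in\mathbb{Z}$. At most $i+1$ of these meet the interior of the square. So there are at most $2k^2$ lines in all, and they cut the square into at most $1+k^2(2k^2+1)\leq4k^4$ polygons. The vector $Y(\z)$ is constant on each polygon, and the polygons and their areas can be computed exactly.

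(b) Let $\phi_i$ be the fractional part of $z_i+\alpha+i\beta$. A nonzero integer multiple of $\alpha$ or of $\beta$ is uniform modulo $1$. So $\phi_i$ is uniform given $\alpha$, and it is also uniform given $\beta$. In particular, $\beta$ is uniform given $\phi_i$. For $j\neq i$,
\[
\phi_j\equiv\phi_i+z_j-z_i+(j-i)\beta\pmod 1,
\]
so $\phi_j$ is uniform given $\phi_i$. Hence $\alpha,\beta,\phi_1,\ldots,\phi_k$ are uniform and pairwise independent, for every $\z$. The coordinates of $W:=Y(\z)-\z$ are $\alpha+i\beta-\phi_i$, so the first and second moments of $W$ do not depend on $\z$. The claim follows from
\[
\widehat q(\z)=q(\z)+\nabla q(\z)\cdot\mathbb{E}[W]+\tfrac12\mathbb{E}[W^{\top}(\nabla^2q)W].
\]

(c) The number $p_{\y}(\z)$ is the area of the part of the unit square in which $y_j-z_j\leq\alpha+j\beta\leq y_j-z_j+1$ for all $j$. Fix $i$ and substitute $r=\alpha+i\beta$ for $\alpha$. Then
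\[
p_{\y}(\z)=\int_{y_i-z_i}^{y_i-z_i+1}\ell(r)\,dr,
\]
where $\ell(r)$ is the length of the set of $\beta$ that satisfy
\begin{gather*}
0\leq\beta\leq1,\qquad 0\leq r-i\beta\leq1,
\\
y_j-z_j\leq r+(j-i)\beta\leq y_j-z_j+1\quad\text{for all }j\neq i.
\end{gather*}
The coefficient of $\beta$ in each of these $k+1$ conditions is a nonzero integer of absolute value at most $k$. So each condition confines $\beta$ to an interval whose endpoints are affine in $r$ and the $z_j$ with $j\neq i$. The length $\ell(r)$ is the positive part of the least right endpoint minus the greatest left endpoint. It is jointly continuous in these variables and does not involve $z_i$. Therefore
\[
\frac{\partial p_{\y}}{\partial z_i}(\z)=\ell(y_i-z_i)-\ell(y_i-z_i+1),
\]
which is continuous in $\z$.

After substituting either of these two values of $r$, every endpoint is an affine function of $\z$ whose coefficients are integer multiples of $1/k!$. Take the hyperplanes on which two different such functions agree, over all $i$. On each resulting cell the order of the endpoints is fixed, so $\nabla p_{\y}$ has the stated form. When $\z$ moves by $\w$, each endpoint moves by at most $2\|\w\|_\infty$. So each value of $\ell$ moves by at most $4\|\w\|_\infty$, each partial derivative by at most $8\|\w\|_\infty$, and the gradient by at most $8k\|\w\|_2$ in Euclidean norm.
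\end{proof}

\subsection{The Test}
\label{sub:test}
Let $B:=[0,R]^k$. For a nonempty $H$, define
\[
F_H(\z):=\widehat{g_H}(\z)+C\|\z\|_2^2.
\]

\begin{definition}
A set $H\subseteq\{-1,1\}^k$ is \emph{accepted} if it is empty or $\min_{\z\in B}F_H(\z)<0$.
\end{definition}

The quadratic term compensates for the convexity lost in rounding and averaging. The point of the next proof is that this loss has a bound that does not depend on $N$.

\begin{lemma}
\label{lem:convex}
For nonempty $H$, the function $F_H$ is continuously differentiable. Finitely many hyperplanes cut $B$ into cells, on each of which $\nabla F_H(\z)=A\z+\mathbf{a}$, where $k!A$ and $k!\mathbf{a}$ are integral and the symmetric matrix $A$ has all its eigenvalues in $[C,2kN]$. The function $F_H(\z)-\frac C2\|\z\|_2^2$ is convex on $B$.
\end{lemma}
\begin{proof}
Only finitely many functions $p_{\y}$ are nonzero on $B$. Take all their hyperplanes from Lemma \ref{lem:ext}(c). Since $C$ and the values of $g_H$ are integers, the differentiability and integrality claims follow.

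Fix an open cell. Call $\y$ \emph{active} if $p_{\y}$ is not identically zero on it. On the cell, every $p_{\y}$ is a nonnegative polynomial, so there is a point $\z_0$ in the cell at which all active $p_{\y}$ are positive. By Lemma \ref{lem:ext}(a), there are at most $4k^4$ active vectors, and each satisfies $\|\y-\z_0\|\leq2k^2$.

Let $q$ be the second-order Taylor polynomial of $\psi_H$ at $\z_0$. By Lemma \ref{lem:dp}(b) and \eqref{eq:deriv}, every active $\y$ satisfies
\[
|g_H(\y)-q(\y)|\leq k+\tfrac16\cdot2\,(2k^2)^3\leq4k^6.
\]
On the cell,
\[
\widehat{g_H}=\widehat q+\sum_{\y\text{ active}}\big(g_H(\y)-q(\y)\big)\,p_{\y}.
\]
By Lemma \ref{lem:ext}(b), the Hessian of $\widehat q$ is $\nabla^2\psi_H(\z_0)$, whose eigenvalues are in $[0,kN]$ by \eqref{eq:deriv}. By Lemma \ref{lem:ext}(c), the Hessian of the sum has spectral norm at most
\[
4k^4\cdot4k^6\cdot8k=C.
\]
The term $C\|\z\|_2^2$ adds $2C$ to all eigenvalues. So the eigenvalues of $A$ lie between $C$ and $kN+3C\leq2kN$.

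Finally, restrict $F_H(\z)-\frac C2\|\z\|_2^2$ to a segment in the interior of $B$ that lies in none of the hyperplanes. Its derivative is continuous and piecewise affine with nonnegative slopes, so the restriction is convex. By continuity, the same holds for every segment in $B$.
\end{proof}

The last ingredient is a standard consequence of the ellipsoid method \citep[Section 4.3]{gls1988}. Let $F$ be a convex function on $[0,R]^k$ with $|F|\leq M$, whose value at a rational point of this box can be computed in polynomial time. Then, for any $\delta\in(0,1)$, a rational point of the box with value at most $\min F+\delta$ can be found deterministically, in time polynomial in $k$, $\log R$, $\log M$, $\log(1/\delta)$ and the length of the description of $F$.

\begin{proof}[Proof of Lemma \ref{lem:test}]
(a) Let $\emptyset\neq H'\subseteq H$. Then $g_{H'}\leq g_H$ by Lemma \ref{lem:dp}(a). Taking expectations gives $F_{H'}\leq F_H$. So if $H$ is accepted, then so is $H'$.

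(b) Let $t\geq\|\x\|/k$, and suppose $H=H(\x,t)$ is nonempty, so that $\x\neq\mathbf{0}$. The point $\z:=R\x/\|\x\|$ lies in $B$, and satisfies $\|\z\|_2\leq R$ and $\mu_H(\z)>R/k=6kN$. By Lemma \ref{lem:ext}(a),
\[
\mu_H(Y(\z))\geq6kN-2k^2\geq4kN.
\]
By \eqref{eq:margin} and Lemma \ref{lem:dp}(b),
\[
g_H(Y(\z))\leq-4kN^3+2kN^3+k\leq-kN^3.
\]
Hence $F_H(\z)\leq-kN^3+CR^2=kN^2(36Ck^3-N)<0$.

(c) The set $H=H(\x,t)$ is empty exactly when $t\geq\|\x\|$. In that case it is accepted, and $\y=\mathbf{0}$ will do. Otherwise, by Lemma \ref{lem:convex}, $F_H$ has a unique minimizer $\z^*$ in $B$. We compute it exactly, in three steps.

\emph{Evaluation.} For $\z\in B$, every value $\y$ of $Y(\z)$ has $\|\y\|\leq kR+2k^2$. By Lemmas \ref{lem:dp}(c) and \ref{lem:ext}(a), $F_H$ can be evaluated exactly at rational points of $B$ in polynomial time. By \eqref{eq:margin} and Lemma \ref{lem:dp}(b), $|F_H|$ is bounded on $B$ by a polynomial in $k$.

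\emph{Denominators.} The point $\z^*$ lies in the closure of some cell. Since the gradient is continuous, $\nabla F_H(\z^*)=A\z^*+\mathbf{a}$, with the $A$ and $\mathbf{a}$ of that cell. Let $I$ be the set of indices $i$ with $0<z^*_i<R$. The other coordinates of $\z^*$ are integers, and $(A\z^*+\mathbf{a})_i=0$ for $i\in I$. After multiplication by $k!$, this is an integer linear system for the coordinates in $I$. Its matrix is a principal submatrix of $k!A$, so its eigenvalues are positive and at most $2kN\cdot k!$. By Cramer's rule, every coordinate of $\z^*$ is rational, with denominator at most
\[
\Lambda:=(2kN\cdot k!)^k.
\]
Note that $\log\Lambda$ is polynomial in $k$.

\emph{Minimization.} Use the ellipsoid method to find $\z\in B$ with $F_H(\z)\leq F_H(\z^*)+\Lambda^{-4}/8$. By the convexity statement in Lemma \ref{lem:convex} and the optimality of $\z^*$,
\[
\tfrac C2\|\z-\z^*\|_2^2\leq F_H(\z)-F_H(\z^*).
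\]
So $|z_i-z^*_i|<1/(2\Lambda^2)$ for all $i$. Only one fraction with denominator at most $\Lambda$ is this close to $z_i$, and the continued-fraction expansion of $z_i$ finds it in polynomial time.

Now evaluate $F_H(\z^*)$. Its sign decides whether $H$ is accepted. If it is negative, then $\widehat{g_H}(\z^*)<0$. So one of the at most $4k^4$ vectors $\y$ with $p_{\y}(\z^*)>0$ has $g_H(\y)<0$, and it can be found by trying them all. By Lemma \ref{lem:dp}(b) and \eqref{eq:margin},
\[
-N^2\mu_H(\y)\leq\psi_H(\y)\leq g_H(\y)<0.
\]
That is, $\sigma\cdot\y>0$ for all $\sigma\in H$. Also $\|\y\|\leq kR+2k^2$, as required.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\subsection{Cardinality Constraints}
\begin{proof}[Proof of Theorem \ref{thm:card}]
We may assume that $c\leq n$. Pad the input with zeros to length $2c$. The feasible partitions then correspond to the \emph{balanced} sign vectors, those with $\sum_i\sigma_i=0$. Let $\mathbf{1}$ be the all-ones vector, and let $M\geq2\|\x\|$. On the input $\x+M\mathbf{1}$:
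\begin{itemize}
\item a balanced $\sigma$ has difference $|\sigma\cdot\x|\leq\|\x\|$, which does not depend on $M$;
\item any other $\sigma$ has difference at least $2M-\|\x\|\geq3\|\x\|$.
\end{itemize}
Let $d$ be the difference function of the algorithm of Theorem \ref{thm:main} with accuracy $\eps/(4c+1)$. Run that algorithm on $\x+2\|\x\|\mathbf{1}$, whose total is $(4c+1)\|\x\|$, and return the same partition. It is either optimal for the shifted input or has difference at most $\eps\|\x\|$. In both cases it is balanced, and it gives the required approximation for $\x$.

For rational $M\geq2\|\x\|$, the value $d(\x+M\mathbf{1})$ lies either in a fixed finite subset of $[0,\|\x\|]$ or in $[3\|\x\|,\infty)$. It lies in the finite set when $M=2\|\x\|$, and it is Lipschitz in $M$ by Lemma \ref{lem:lip}. So it does not depend on $M$. Hence the differences returned for $\x$ and $\x'$ equal $d(\x+M\mathbf{1})$ and $d(\x'+M\mathbf{1})$ for one common large $M$. These are within $\|\x-\x'\|$ of each other, so the new algorithm is value-monotone by Lemma \ref{lem:lip}.
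\end{proof}

\subsection{Three or More Subsets}
\label{sub:three}
\begin{proof}[Proof of Proposition \ref{prop:three}]
Let $\x(a,s)$ be the sequence $a,8,6,6,4,4$ followed by $m-3$ copies of $s$.

Suppose the largest sum is always below $15/14$ times the optimum.
\begin{itemize}
\item On $\x(8,12)$, all sums can be made equal to $12$. The largest output sum is below $13$, so all output sums are $12$.
\item On $\x(11,12)$, the subsets $(11),(8+6),(6+4+4)$ show that the optimum is at most $14$. The largest output sum is below $15$, so the number $11$ is alone in its subset.
\end{itemize}
Thus increasing an input decreases the smallest sum from $12$ to at most $11$.

Suppose instead that the smallest sum is always above $11/12$ times the optimum.
\begin{itemize}
\item On $\x(11,14)$, the subsets $(11+4),(8+4),(6+6)$ show that the optimum is at least $12$. The smallest output sum is above $11$, so the number $11$ is not alone, and its subset has sum at least $15$.
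\item On $\x(14,14)$, all sums can be made equal to $14$. All output sums are even and above $12$, so they are all $14$.
\end{itemize}
Thus increasing an input decreases the largest sum from at least $15$ to $14$.
\end{proof}

\section{Related Work: Monotone Approximation}
\label{sec:related}
The closest work is that of \citet{segal2021}, which supplies the definition and the monotonicity of LS and LPT. The treatment of the small numbers in Theorem \ref{thm:main} is the two-subset case of his argument for LS. Handling the $k$ largest numbers separately and finishing greedily is due to \citet{graham1969}, who partitions these $k$ numbers optimally. The proof in Subsection \ref{sub:alg}, with $\Delta$ in place of $D$, shows that Graham's scheme on sorted input is value-monotone for $m=2$. Its running time, however, is exponential in $1/\eps$.

Lemma \ref{lem:lip} also shows that the largest differencing method of \citet{karmarkar1982} is value-monotone for $m=2$, which answers one case of a question of Segal-Halevi. Each of its steps sorts the numbers and replaces the two largest by their difference, and neither operation increases $\ell_1$ distances. Its worst-case ratio is still $7/6$ \citep{fischetti1987}.

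In mechanism design, the term ``monotone FPTAS'' has a different meaning. In the scheme of \citet{andelman2005}, a machine that reports a higher speed receives at least as much work. In the knapsack scheme of \citet{briest2011}, a chosen item remains chosen when its profit increases. These conditions concern the allocation of the agent whose data changed, and neither requires the output sums to be monotone in the input numbers. The statement about inserting a number in Theorem \ref{thm:main} is an analogue, for unlabeled subsets, of \emph{resource-monotonicity} in fair division; see \citet{kawase2026} for recent results on that property.

Several tools in the proof of Lemma \ref{lem:test} come from elsewhere. Maximizing the margin $\mu_H$ is closely related to finding the least core of a weighted voting game, for which \citet{elkind2009} give an approximation scheme. Smoothing a maximum by a logarithm of a sum of exponentials is standard \citep{nesterov2005}. Lemma \ref{lem:dp} is a weighted version of deterministic approximate counting for knapsack \citep{gopalan2011,stefankovic2012}. The extension in Subsection \ref{sub:ext} is a box-spline expansion \citep{deboor1993}; with $\beta$ omitted, it becomes the extension of \citet{lovasz1983}.

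The task of making an approximation exactly monotone was faced by \citet{tardos1988}, who solved it for the Lov\'asz number of a graph by adding a small multiple of the number of edges before rounding. That device works because chains of graphs on a fixed vertex set have polynomial length. Chains of sets $H(\x,t)$ can have exponential length, and the exactly solvable convex program of Subsection \ref{sub:test} takes its place.

\section{Future Work}

\paragraph{1.} How fast can a value-monotone FPTAS for two subsets be? The scheme above is not practical: the bound on the number of steps of the functions in Lemma \ref{lem:dp} is already of order $\eps^{-45}$. Without monotonicity, time $\widetilde O(n+1/\eps)$ suffices \citep{chen2025}. Does monotonicity force a larger exponent?

\paragraph{2.} Proposition \ref{prop:three} uses both halves of the definition of value-monotonicity. For a fixed $m\geq3$, is there an FPTAS for the makespan in which only the makespan is required to be monotone? The proof of Lemma \ref{lem:core} relies on the fact that one subset determines the whole partition.

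\paragraph{3.} Which other problems have an FPTAS without anomalies? For example, is there a deterministic FPTAS for knapsack in which the total profit of the returned solution never decreases when a profit increases or a weight decreases?

\end{document}
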